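# The Sample Complexity of Offline Q-Learning without Pessimism

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for Q-learning under single-policy concentrability either subtract a confidence bonus or, with Kullback–Leibler (KL) regularization, pay a factor exponential in the regularization parameter $\eta$ and the horizon $H$. We show that neither is needed. For $\eta\ge1/H$, classical Q-learning, started at zero and run once through the data with small step sizes, finds an $\epsilon$-optimal policy from
$$\widetilde O\Big(\frac{H^6D^\star}{\epsilon}\min\Big\{\eta^2,\ \frac{\eta}{\epsilon},\ \frac{H}{\epsilon^2}\Big\}\Big)$$
transitions. Here $D^\star\le SAC^\star$ measures coverage of the optimal policy alone. The bound gives a polynomial fast rate without a bonus, and it remains polynomial without regularization. For $\eta\ge1$ and horizons that are at least polylogarithmic, we prove a lower bound for every nonincreasing step-size schedule. Up to logarithms, it matches the upper bound in $\eta$, $\epsilon$ and $D^\star$, and is within one factor of $H$. Without regularization it also matches in $H$: the sample complexity of classical offline Q-learning is $\widetilde\Theta(H^7SC^\star/\epsilon^3)$.

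## 1 Introduction

Offline reinforcement learning (RL) must work with data that cover only part of the state-action space. Under single-policy concentrability, the data cover an optimal policy and may be arbitrarily sparse elsewhere. A bad action that was seen a few times can then look good by chance, and maximizing empirical values fails (Rashidinejad et al., 2021). The standard remedy is pessimism, which subtracts a confidence bonus from each estimate. The theory of Q-learning (Watkins and Dayan, 1992) is divided accordingly. Bounds for the classical update depend on the smallest visitation probability of any pair (Li et al., 2024a), while bounds under single-policy concentrability use a bonus (Shi et al., 2022; Yan et al., 2023).

Hao et al. (2026) asked whether KL regularization can replace the bonus, and what pessimism contributes to the sample complexity. They obtained an $\widetilde O(1/\epsilon)$ rate for a bonus-free algorithm, KLQ, with a factor $e^{\eta H(H+1)}$. Their second algorithm, KLPQ, removes this factor by adding a bonus and a monotone update. Liu (2026b) then showed that the regularized plug-in estimator can fail when $\eta H$ exceeds a logarithm of the sample size. These results leave a basic question open:

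> *Is classical Q-learning sample efficient under single-policy concentrability, and how much does it lose by omitting pessimism?*

There are three difficulties. Without a bonus, nothing in the update prevents overestimation at rarely visited pairs. Without a monotone update, the last iterate need not be a lower bound on the value of its own policy. Finally, a limitation of Q-learning itself must hold across step-size schedules, including those tuned to the problem parameters. Our contributions are as follows. Sample complexities count transitions.

- **A polynomial fast rate.** Changing only the step size of KLQ improves its guarantee from $\widetilde O(\eta e^{\eta H(H+1)}H^8SAC^\star/\epsilon)$ to $\widetilde O(\eta^2H^6SAC^\star/\epsilon)$ for $\eta\ge1/H$ (Theorem 3.1). With the original step size, exponentially many samples are necessary (Proposition 4.2).

- **A guarantee without regularization.** With a constant step size, the greedy policy of the last iterate is $\epsilon$-optimal after $\widetilde O(H^7SC^\star/\epsilon^3)$ transitions (Theorem 3.2). To our knowledge, this is the first polynomial guarantee for unmodified Q-learning under single-policy concentrability.

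- **The cost of omitting pessimism.** Every nonincreasing schedule, indexed by episode or by visit count, needs $\widetilde\Omega(H^5SC^\star\epsilon^{-1}\min\{\eta,H/\epsilon\}^2)$ transitions (Theorem 4.1). Thus the factors $\eta^2$ and $\epsilon^{-3}$ above are unavoidable, and the unregularized bound is tight in all parameters.

### 1.1 Related Work

**Offline RL.** The minimax sample complexity of the unregularized problem is $\widetilde\Theta(H^4SC^\star/\epsilon^2)$ (Xie et al., 2021; Li et al., 2024b). Pessimistic Q-learning with variance reduction attains it for small $\epsilon$ (Shi et al., 2022). Liu et al. (2020) explicitly set the values of rarely seen pairs to zero. Our upper bounds show that a small step size has a similar effect without any estimate of the data distribution.

**KL-Regularized Learning.** Sharp rates are known for offline bandits (Ji et al., 2026) and with a generative model (Liu, 2026a). Liu (2026b) gives lower bounds for offline discounted MDPs, and upper bounds for pessimistic value iteration with smaller powers of the horizon than ours. Our coefficient $D^\star$ is the finite-horizon form of his $C_\Sigma$. Like him, we use the Donsker–Varadhan inequality on trajectories to avoid multiplying likelihood ratios. The bonus-free guarantees of Wu et al. (2025), Chen et al. (2026) and Hao et al. (2026) are exponential in $\eta$.

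**Q-Learning.** Li et al. (2024a) determine the sample complexity of Q-learning under full coverage, and Peng (2026) refines the asynchronous bounds. Using the initial value to bias Q-learning is an old idea in online exploration (Even-Dar and Mansour, 2001). Geometric step decay is known to adapt to unknown curvature in least squares (Ge et al., 2019); here it adapts to unknown visitation probabilities. Our proofs also use the monotone coupling of Loynes (1962), a pathwise form of the total-variance argument of Azar et al. (2013), and a walk through past iterates like the certified policy of Bai et al. (2020).

### 1.2 Notation

Let $[n]=\{1,\dots,n\}$. Products, squares and inequalities of arrays are coordinatewise. For a row vector $\nu$ and an array $u$, we write $\nu u=\sum_x\nu(x)u(x)$. The letter $c$ and the symbols $\lesssim$, $\gtrsim$, $\asymp$ refer to universal constants. Tildes hide logarithmic factors.

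## 2 Problem Setup

### 2.1 Finite-Horizon KL-Regularized MDPs

**Markov Decision Process.** There are $S$ states, $A$ actions and $H$ stages, with initial law $\rho$, transition kernels $\mathbb P_h$ and deterministic rewards $r_h(s,a)\in[0,1]$. We call $x=(h,s,a)$ a *pair*, let $\mathcal X$ be the set of pairs, and put $L_h=H-h+1$. All arrays vanish at stage $H+1$. For an array $v$ on states, an array $Q$ on pairs and a Markov policy $\pi$, define
$$(Pv)(x)=\sum_{s'}\mathbb P_h(s'|s,a)v_{h+1}(s'),\qquad \langle\pi,Q\rangle_h(s)=\sum_a\pi_h(a|s)Q_h(s,a).$$
The probabilities that $\pi$ visits a pair and a state are $d^\pi(x)$ and $d_h^\pi(s)$.

**Regularized Values.** Fix a reference policy $\pi^{\rm ref}$ and $\eta\in(0,\infty]$. The value $V_h^\pi(s)$ is the expected sum, from stage $h$ on, of the rewards minus $\eta^{-1}\mathrm{KL}(\pi_t(\cdot|s_t)\|\pi_t^{\rm ref}(\cdot|s_t))$. Define, state by state,
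$$F(Q)=\frac1\eta\log\langle\pi^{\rm ref},e^{\eta Q}\rangle,\qquad G(Q)\propto\pi^{\rm ref}e^{\eta Q},\qquad F^\pi(Q)=\langle\pi,Q\rangle-\frac1\eta\mathrm{KL}(\pi\|\pi^{\rm ref}).$$
The case $\eta=\infty$ is the unregularized problem. There the KL terms are absent, $F$ is the maximum over actions, and $G$ selects the maximizer of lowest index. In all cases the optimal values and policy satisfy $Q^\star=r+PV^\star$, $V^\star=F(Q^\star)$ and $\pi^\star=G(Q^\star)$. Moreover, $Q^\star$ lies in $\mathcal B=\{Q:0\le Q_h\le L_h\text{ for all }h\}$.

### 2.2 Offline Learning and Data Coverage

**Offline Data.** The learner receives $K$ independent trajectories $\tau^1,\dots,\tau^K$ of a Markov behavior policy $\mu$, for a total of $T=KH$ transitions. We write $d=d^\mu$ and use $0/0=0$.

**Assumption 2.1 (Single-policy concentrability).** $d^{\pi^\star}(x)\le C^\star d(x)$ for every $x\in\mathcal X$.

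Our upper bounds depend only on
$$D(\pi)=\frac1H\sum_{x\in\mathcal X}\frac{d^\pi(x)}{d(x)},\qquad D^\star=D(\pi^\star).$$
We have $1\le D^\star\le SAC^\star$. When $\eta=\infty$, the policy $\pi^\star$ is deterministic and $D^\star\le SC^\star$.

**Learning Objective.** Let $J(\pi)=\mathbb E_{s\sim\rho}V_1^\pi(s)$ and $\operatorname{SubOpt}(\pi)=J(\pi^\star)-J(\pi)$. A policy is $\epsilon$-optimal if $\operatorname{SubOpt}(\pi)\le\epsilon$. For a failure probability $\delta\in(0,1)$, put $\iota=\log(8SAHK^2/\delta)\ge2$.

## 3 Pessimism-Free Q-Learning with Small Step Sizes

We study the classical update. For finite $\eta$ it is the KLQ update of Hao et al. (2026), with the same initialization and output.

> **Algorithm 1: Q-learning**
>
> **Input:** trajectories $\tau^1,\dots,\tau^K$ and step sizes $\alpha_1,\dots,\alpha_K\in[0,1]$.
>
> 1. Set $Q^1=0$.
> 2. For $k=1,\dots,K$, let $V^k=F(Q^k)$. For each $h\in[H]$, set
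> $$Q_h^{k+1}(s_h^k,a_h^k)=(1-\alpha_k)Q_h^k(s_h^k,a_h^k)+\alpha_k\big(r_h^k+V_{h+1}^k(s_{h+1}^k)\big).$$
> Leave all other entries unchanged.
>
> **Output:** $\widehat\pi=G(Q^{K+1})$.

As written, the schedule is *episode-indexed*. In the *count-indexed* version, the $n$-th update of each pair uses $\alpha_n$. KLQ is the count-indexed version with $\alpha_n=(H+1)/(H+n)$. Both of our upper bounds use episode-indexed schedules, so the algorithm keeps no visit counts.

**Theorem 3.1 (Fast rate).** *Let $\eta<\infty$, $\bar\eta=\max\{\eta,1/H\}$ and $K\ge2$. Run Algorithm 1 with*
$$\alpha_k=\alpha K^{-k/K},\qquad \alpha=\frac{10^{-5}}{\bar\eta^2H^3\iota}.$$
*Under Assumption 2.1, with probability at least $1-\delta$,*
$$\operatorname{SubOpt}(\widehat\pi)\le c\,\frac{\bar\eta^2H^5D^\star\,\iota\log K}{K}.$$
*Hence $\widetilde O(\bar\eta^2H^6D^\star/\epsilon)$ transitions suffice for an $\epsilon$-optimal policy.*

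**Remark 3.1.** For $1/H\le\eta\le H$, this is at most the bound $\widetilde O(\eta H^7SAC^\star/\epsilon)$ that Hao et al. (2026) prove with pessimism.

The next theorem covers weak or absent regularization. It compares the output with every policy that the data cover.

**Theorem 3.2 (Constant step size).** *Let $\eta\in(0,\infty]$, and run Algorithm 1 with a constant step size $0<\alpha\le1/(H\iota)$. With probability at least $1-\delta$, simultaneously for all policies $\pi$,*
$$J(\pi)-J(\widehat\pi)\le\frac{H^2D(\pi)}{\alpha K}+c\min\big\{H^2\sqrt{\alpha\iota},\ \eta H^3\alpha\iota\big\}.$$
*For $\eta\ge1/H$ and $\epsilon\le H$, take $\alpha$ to be a small constant times $\iota^{-1}\max\{\epsilon^2/H^4,\epsilon/(\eta H^3)\}$. Then $\widetilde O(D^\star\min\{H^7/\epsilon^3,\eta H^6/\epsilon^2\})$ transitions suffice for an $\epsilon$-optimal policy.*

**Remark 3.2.** Neither schedule uses $C^\star$ or $\mu$. The initial value matters because zero is a lower bound on $Q^\star$. A pair with far fewer than $1/\alpha$ visits stays near zero, and a pair with more visits averages at least about $1/\alpha$ targets. The schedule of KLQ has $\alpha_1=1$, so it discards the initial value at the first visit.

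## 4 Lower Bounds for Pessimism-Free Q-Learning

Pessimistic methods have sample complexity linear in $\eta$, and of order $\epsilon^{-2}$ without regularization. No nonincreasing schedule gives Algorithm 1 either property. The schedule below may depend on $K$ and on all the parameters in the statement.

**Theorem 4.1.** *There is a universal constant $c$ for which the following holds. Let $\eta\in[1,\infty]$, $\epsilon\in(0,1]$, $S\ge5$, $A\ge3$ and $C\ge4$. Put $\ell=\lceil c\log(HSC/\epsilon)\rceil$, and suppose that*
$$H\ge\ell^{16},\qquad K\le\frac{H^4SC}{\ell^{70}\,\epsilon}\min\Big\{\eta,\frac H\epsilon\Big\}^2.$$
*Fix any schedule $1\ge\alpha_1\ge\dots\ge\alpha_K\ge0$, episode-indexed or count-indexed. Then there is an instance with $C^\star\le C$ and $D^\star\le3SC$ on which Algorithm 1 satisfies*
$$\mathbb E\operatorname{SubOpt}(\widehat\pi)>\epsilon\qquad\text{and}\qquad\Pr(\operatorname{SubOpt}(\widehat\pi)>\epsilon)\ge1/700.$$

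The powers of $\ell$ are not optimized. For the schedule of KLQ, the loss is much larger. The next example adapts the failures of plug-in estimation in Rashidinejad et al. (2021) and Liu (2026b).

**Proposition 4.2.** *Let $\eta\ge1$, $H\ge c$ and $cH\le K\le e^{\eta(H-1)/4}$, for a large universal constant $c$. There is an instance with four states, three actions and $C^\star\le4$ on which the count-indexed schedule $\alpha_n=(H+1)/(H+n)$ gives $\operatorname{SubOpt}(\widehat\pi)\ge H/20$ with probability at least $1/20$.*

**Effect of Regularization Strength.** In the range of Theorem 4.1, the number of transitions needed with the best nonincreasing schedule is bounded as follows, up to logarithms.

| Regime | Upper bound | Lower bound |
|---|---|---|
| $\eta\le1/\epsilon$ | $\eta^2H^6D^\star/\epsilon$ | $\eta^2H^5D^\star/\epsilon$ |
| $1/\epsilon\le\eta\le H/\epsilon$ | $\eta H^6D^\star/\epsilon^2$ | $\eta^2H^5D^\star/\epsilon$ |
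| $\eta\ge H/\epsilon$, including $\eta=\infty$ | $H^7D^\star/\epsilon^3$ | $H^7D^\star/\epsilon^3$ |

The bounds in the first two rows differ by at most a factor $H$. We do not close this gap. The hard instances use at most three actions per state, so they do not show that the factor $A$ in $D^\star\le SAC^\star$ is needed.

**Comparison with Pessimistic Methods.** Without regularization, classical Q-learning exceeds the minimax sample complexity by a factor $\widetilde\Theta(H^3/\epsilon)$. With regularization, take $A=3$ and $\epsilon\le H/\eta$. Then KLPQ needs fewer samples in the worst case than every schedule in Theorem 4.1, once $\eta$ exceeds $H^2$ by a polylogarithmic factor.

## 5 Theoretical Analysis

This section outlines the proofs. Appendices A–D give them in full.

### 5.1 Analysis of the Upper Bounds

**Proof Sketch of Theorem 3.1.** Replace each update by its expectation to obtain deterministic iterates $\bar Q^k$. These increase with $k$ and satisfy $\bar Q^k\le r+PF(\bar Q^k)$. They therefore already have the monotonicity and pessimism that KLPQ enforces. Their value falls short of the optimum by at most $\epsilon_0=H^2D^\star/\sum_k\alpha_k$.

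It remains to control $\Delta^k=Q^k-\bar Q^k$. While $\eta\|\Delta^k\|_\infty\le1$,
$$\big(F(Q^k)-F(\bar Q^k)\big)^2\le\big\langle G(\bar Q^k),(\Delta^k)^2\big\rangle.$$
The constant here is one, so errors do not grow across stages. The final squared error is then $\widetilde O(H^2)$ times an average step size along a walk backward through the iterates. A change of measure to $\pi^\star$ bounds this average by $4\alpha\bar\eta\epsilon_0$. A second change of measure gives $\operatorname{SubOpt}(\widehat\pi)\le3\epsilon_0$.

**Proof Sketch of Theorem 3.2.** With a constant step size, Q-learning iterates independent, identically distributed monotone maps from the smallest point of $\mathcal B$. Its iterates therefore increase in distribution, which gives the exact inequality $\mathbb EQ^k\le r+P\,\mathbb EV^k$. We then prove
$$\|Q^{K+1}-\mathbb EQ^{K+1}\|_\infty\lesssim H\sqrt{\alpha\iota}$$
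with no coverage assumption. Convexity bounds the influence of each trajectory, and the potential $L_h^2-Q^2$ bounds the sum of the squared influences.

### 5.2 Analysis of the Lower Bound

**Proof Sketch of Theorem 4.1.** To carry rewards along rarely visited chains, the schedule must use steps of size $\beta\gtrsim H^2SC/(\epsilon K)$, up to logarithms. A pair outside the well-covered region then fluctuates by about $H\sqrt\beta$. Once this exceeds $1/\eta$ by a polylogarithmic factor, regularization no longer keeps the policy away from it.

A single fluctuation can be paid for at many stages. At each stage we offer a choice between going toward the noisy pair and waiting at a small cost. Waiting is sampled rarely, so its estimate remembers an earlier high value of that pair. Going is sampled often, so its estimate reflects the current value. With constant probability the final policy waits at every stage and loses about $H^2\sqrt\beta$. Success therefore requires $H\sqrt\beta\lesssim\max\{1/\eta,\epsilon/H\}$, up to logarithms.

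## 6 Conclusion

Classical Q-learning is sample efficient under single-policy concentrability, with or without KL regularization. The exponential cost of KLQ comes from its step size. With a suitable schedule, omitting the bonus costs a polynomial factor, which we determine up to logarithms in the unregularized case. Two questions remain: the factor $H$ when $\eta<H/\epsilon$, and the power of averaged outputs and of nonmonotone or stage-dependent schedules, which Theorem 4.1 does not cover.

---

# Appendix

## A Supporting Lemmas

Let $\omega(t)=\min\{2t,\eta t^2/2\}$, with $\omega(t)=2t$ when $\eta=\infty$.

**Lemma A.1.** *The following hold state by state.*

*(a) $F(Q)\ge F^\pi(Q)$, with equality for $\pi=G(Q)$. For finite $\eta$, the difference is $\eta^{-1}\mathrm{KL}(\pi\|G(Q))$.*

*(b) $0\le F(Q')-F(Q)-\langle G(Q),Q'-Q\rangle=F(Q')-F^{G(Q)}(Q')\le\omega(\|Q'-Q\|_\infty)$.*

*(c) If $\eta<\infty$ and $\eta\|\Delta\|_\infty\le1$, then*
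$$\big(F(Q+\Delta)-F(Q)\big)^2\le\langle G(Q),\Delta^2\rangle,\qquad \mathrm{KL}\big(G(Q+\Delta)\|G(Q)\big)\le4\eta^2\langle G(Q),\Delta^2\rangle.$$

*Proof.* Part (a) is the Gibbs variational identity. It gives the equality and the lower bound in (b). The bound $2t$ holds because $F$ is 1-Lipschitz in the sup norm. The bound $\eta t^2/2$ follows from Taylor's theorem, since the second derivative of $F$ at $Q$ in direction $u$ is $\eta\operatorname{Var}_{G(Q)}(u)$.

For (c), note that $\eta(F(Q+\Delta)-F(Q))=\log\langle G(Q),e^{\eta\Delta}\rangle$. The function $(\log y)^2$ is convex on $(0,e]$, so Jensen's inequality gives the first claim. By (a) and (b), the KL divergence is $\eta$ times a first-order Taylor remainder of $F$ on the segment between $Q$ and $Q+\Delta$. On this segment $G\le e^2G(Q)$. The divergence is therefore at most $\frac12e^2\eta^2\langle G(Q),\Delta^2\rangle$. ∎

**Lemma A.2.** *For arrays $m$ on pairs and $v$ on states, if $V_h^\pi(s)$ is finite, then*
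$$V_h^\pi(s)-v_h(s)=\mathbb E_\pi\Big[\sum_{t=h}^H\big\{(r+Pv-m)_t(s_t,a_t)+(F^\pi(m)-v)_t(s_t)\big\}\,\Big|\,s_h=s\Big].$$
*For finite $\eta$, the KL divergence of the trajectory law of $\pi$ from that of $\pi^\star$ equals $\eta\operatorname{SubOpt}(\pi)$.*

*Proof.* The terms in $m$ cancel in expectation, and those in $v$ telescope. For the second claim, take $(m,v)=(Q^\star,V^\star)$ and use Lemma A.1(a) and the chain rule. ∎

For a trajectory $\tau$, define the array of temporal differences
$$\xi(Q,\tau)(x)=\mathbf 1\{x\in\tau\}\big(r(x)+F(Q)_{h+1}(s_{h+1})-Q(x)\big).$$
An update with step size $\alpha\in[0,1]$ is the map $\Phi(Q)=Q+\alpha\xi(Q,\tau)$. Its linearization at $Q$ is the matrix $M=M(Q,\tau,\alpha)$ given by
$$(Mu)(x)=u(x)+\alpha\mathbf 1\{x\in\tau\}\big(\langle G(Q),u\rangle_{h+1}(s_{h+1})-u(x)\big).$$
This is the transition matrix of a chain on $\mathcal X$ that either stays put or moves to the next stage. The chain is killed when it moves from stage $H$. Finally, put $U(Q)(x)=L_h^2-Q(x)^2$.

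**Lemma A.3.** *The map $\Phi$ is monotone and preserves $\mathcal B$. For $Q,Q'\in\mathcal B$, we have $|\xi(Q,\tau)|\le H$ and*
$$\Phi(Q')-\Phi(Q)\ge M(Q'-Q),\tag{1}$$
$$U(\Phi(Q))\ge MU(Q)+\alpha(1-\alpha)\xi(Q,\tau)^2.\tag{2}$$

*Proof.* The map $F$ is monotone, and $0\le F(Q)\le\langle G(Q),Q\rangle$ on $\mathcal B$. Hence every target at stage $h$ lies in $[0,L_h]$, which gives the first claims. Lemma A.1(b) gives (1).

Inequality (2) is an equality at unvisited pairs. At a visited pair, let $q=Q(x)$, $v=F(Q)_{h+1}(s_{h+1})$ and $y=r(x)+v$. Then
$$((1-\alpha)q+\alpha y)^2=(1-\alpha)q^2+\alpha y^2-\alpha(1-\alpha)(y-q)^2.$$
Since $v\le L_{h+1}$ and $v^2\le\langle G(Q),Q^2\rangle_{h+1}(s_{h+1})$,
$$L_h^2-y^2\ge(L_{h+1}+1)^2-(v+1)^2\ge L_{h+1}^2-v^2\ge\langle G(Q),U(Q)\rangle_{h+1}(s_{h+1}).$$
The two displays give (2). ∎

**Lemma A.4.**

*(a) If $X\in[0,1]$, then $\mathbb E_pX\le2\mathbb E_qX+\mathrm{KL}(p\|q)$ for any laws $p,q$.*

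*(b) (Pinelis, 1994.) Let $\|\cdot\|$ be a Euclidean seminorm, let $u$ be fixed, and let $X$ be a centered random vector with $\|X\|\le1$. Then $\mathbb E\cosh\|u+X\|\le\cosh\|u\|\cdot\exp(2\mathbb E\|X\|^2)$.*

*(c) (Boucheron et al., 2005, Theorems 2 and 4.) Let $Z$ be a function of independent variables, and let $Z_k'$ be its value when the $k$-th variable is resampled independently. Put $V^+=\sum_k\mathbb E'(Z-Z_k')_+^2$, where $\mathbb E'$ integrates the resampled variables. If $(Z-Z_k')_+\le b$ for all $k$, then for every $q\ge2$,*
$$\|Z-\mathbb EZ\|_{L^q}\le c\big(\sqrt{q\|V^+\|_{L^{q/2}}}+qb\big).$$

*Proof of (a) and (b).* The Donsker–Varadhan inequality gives $\mathbb E_pX\le\log\mathbb E_qe^X+\mathrm{KL}(p\|q)$, and $e^X\le1+2X$. For (b), the second derivative of $t\mapsto\cosh\|u+tX\|$ on $[0,1]$ is at most $\|X\|^2\cosh\|u+tX\|\le e\|X\|^2\cosh\|u\|$. Apply Taylor's theorem and take expectations. ∎

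Below, $\xi_k=\xi(Q^k,\tau^k)$, and $\mathbb E_k$ denotes expectation given $\tau^1,\dots,\tau^{k-1}$.

## B Proofs for the Geometric Schedule

Put $\alpha_0=\alpha$, $\Lambda=\sum_{k=1}^K\alpha_k$ and $\theta=K^{1/K}-1\le2(\log K)/K$. Since $\alpha_{k-1}-\alpha_k=\theta\alpha_k$, we have $\Lambda=\alpha(1-1/K)/\theta$. Therefore
$$\alpha_{k-1}-\alpha_k\le\frac{\alpha\alpha_k}{\Lambda},\qquad \epsilon_0:=\frac{H^2D^\star}{\Lambda}\le\frac{4H^2D^\star\log K}{\alpha K}.\tag{3}$$
Define deterministic iterates by $\bar Q^1=0$ and
$$\bar V^k=F(\bar Q^k),\qquad \bar R^k=r+P\bar V^k-\bar Q^k,\qquad \bar Q^{k+1}=\bar Q^k+\alpha_kd\,\bar R^k.$$
Thus $\bar Q^{k+1}$ is the expectation of one update applied to $\bar Q^k$, and it lies in $\mathcal B$. Let $\bar\pi^k=G(\bar Q^k)$ and $\bar M_k=\mathbb E_\tau M(\bar Q^k,\tau,\alpha_k)$, so that
$$\bar M_ku=(1-\alpha_kd)u+\alpha_kd\,P\langle\bar\pi^k,u\rangle.$$

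### B.1 Lemmas for Theorem 3.1

**Lemma B.1.** *We have $\bar R^k\ge0$ for every $k\le K+1$. For every $h$,*
$$\mathbb E_{s\sim d_h^{\pi^\star}}\big[V_h^\star(s)-\bar V_h^{K+1}(s)\big]\le\epsilon_0.$$

*Proof.* First, $\bar R^1=r\ge0$. If $\bar R^k\ge0$, then $\bar Q^{k+1}\ge\bar Q^k$ and $\bar V^{k+1}\ge\bar V^k$. Hence $\bar R^{k+1}\ge(1-\alpha_kd)\bar R^k\ge0$.

By this monotonicity and Lemma A.2, the stated expectation is at most $\sum_xd^{\pi^\star}(x)\bar R^k(x)$ for every $k\le K$. Average these bounds with weights $\alpha_k/\Lambda$, and use $\sum_k\alpha_kd\,\bar R^k=\bar Q^{K+1}\le H$. ∎

Let $\Delta^k=Q^k-\bar Q^k$ and $b=1/(\bar\eta\sqrt H)$. Note that $\eta b\le1$ and $b^2\le H$. Let $\mathcal G_k$ be the event that $\|\Delta^j\|_\infty\le b$ for all $j\le k$. It is determined by the first $k-1$ trajectories.

For $n\in[K]$ and a probability vector $\nu$ on $\mathcal X$, define $\nu_n=\nu$, $\nu_{k-1}=\nu_k\bar M_k$, and
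$$a_n(\nu)=\alpha_n+\sum_{k=1}^n(\alpha_{k-1}-\alpha_k)\,\nu_{k-1}\mathbf 1\ \le\ \alpha.$$

**Lemma B.2.** $\Pr\big(\mathcal G_n\text{ and }\nu(\Delta^{n+1})^2>625H^2\iota\,a_n(\nu)\big)\le2e^{-\iota}$.

*Proof.* Write $a=a_n(\nu)$ and $\|u\|_{(k)}^2=\nu_ku^2$. Decompose $\Delta^{k+1}=N_k+X_k$, where
$$N_k=(1-\alpha_kd)\Delta^k+\alpha_kd\,P(V^k-\bar V^k),\qquad X_k=\alpha_k(\xi_k-\mathbb E_k\xi_k).$$

*Conditional mean.* On $\mathcal G_k$, Jensen's inequality and Lemma A.1(c) give $N_k^2\le\bar M_k(\Delta^k)^2$. Hence $\|N_k\|_{(k)}\le\|\Delta^k\|_{(k-1)}$.

*Conditional variance.* On $\mathcal G_k$, the arrays $\xi_k$ and $\xi(\bar Q^k,\tau^k)$ differ by at most $2b$ at visited pairs and agree elsewhere. Therefore
$$\mathbb E_k\xi_k^2\le\Gamma_k:=2\mathbb E_\tau\xi(\bar Q^k,\tau)^2+8Hd.$$
Let $L(x)=L_h$ and $W^k=4U(\bar Q^k)+8HL$, so that $0\le W^k\le12H^2$. Average (2) over $\tau$ and use the concavity of $U$. Since $\alpha_k\le1/2$ and $L-\bar M_kL=\alpha_kd$, this gives $\alpha_k\Gamma_k\le W^{k+1}-\bar M_kW^k$. Summation by parts yields
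$$\sum_{k=1}^n\alpha_k^2\nu_k\Gamma_k\le\sum_{k=1}^n\alpha_k(\nu_kW^{k+1}-\nu_{k-1}W^k)\le12H^2a.$$

*Increments.* The mass $\nu_k\mathbf 1$ is nondecreasing in $k$. Keeping only the terms with index above $k$ in the sum defining $a$ gives $a\ge\alpha_k\nu_k\mathbf 1$. Thus $\|X_k\|_{(k)}^2\le4H^2\alpha a$.

Take $\lambda=\sqrt{\iota/a}/H$. Then $\lambda\|X_k\|_{(k)}\le2\sqrt{\alpha\iota}\le1$. Lemma A.4(b) and $\mathcal G_k\subseteq\mathcal G_{k-1}$ give
$$\mathbb E\big[\mathbf 1_{\mathcal G_k}\cosh(\lambda\|\Delta^{k+1}\|_{(k)})\big]\le e^{2\lambda^2\alpha_k^2\nu_k\Gamma_k}\,\mathbb E\big[\mathbf 1_{\mathcal G_{k-1}}\cosh(\lambda\|\Delta^k\|_{(k-1)})\big].$$
Since $\Delta^1=0$, the left side at $k=n$ is at most $e^{24\iota}$. Markov's inequality at level $\cosh(25\iota)$ finishes the proof. ∎

**Lemma B.3.** *Let $\nu^{(h)}$ put mass $d_h^{\pi^\star}(s)\bar\pi_h^{K+1}(a|s)$ on $(h,s,a)$. Then $a_K(\nu^{(h)})\le4\alpha\bar\eta\epsilon_0$.*

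*Proof.* Let $p$ be the law of the killed chain $x_K,x_{K-1},\dots,x_0$ with $x_K\sim\nu^{(h)}$ and $x_{k-1}\sim\bar M_k(x_k,\cdot)$. Let $q$ be the law obtained by drawing every action, including the first, from $\pi^\star$ instead. Put
$$\Theta=\frac1\Lambda\sum_{k=1}^K\alpha_k\mathbf 1\{x_k\in\mathcal X\}\in[0,1].$$
By (3), $a_K(\nu^{(h)})\le\alpha(1/K+\mathbb E_p\Theta)$.

Under $q$, the successive positions of the chain form an initial segment of a trajectory of $\pi^\star$ from stage $h$. The probability that the chain leaves $x$ is therefore
$$\sum_k\alpha_kd(x)\,q(x_k=x)\le d^{\pi^\star}(x).$$
It follows that $\mathbb E_q\Theta\le HD^\star/\Lambda=\epsilon_0/H$.

Let $\kappa^k(x)$ be the KL divergence between the two chains started from $x_{k-1}=x$. Then $\kappa^1=0$, and the chain rule gives
$$\kappa^{k+1}=(1-\alpha_kd)\kappa^k+\alpha_kd\,P\big[\mathrm{KL}(\bar\pi^k\|\pi^\star)+\langle\bar\pi^k,\kappa^k\rangle\big].$$
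Lemma A.1(a), applied at $Q^\star$, gives
$$\mathrm{KL}(\bar\pi^k\|\pi^\star)+\eta\langle\bar\pi^k,Q^\star-\bar Q^k\rangle=\eta(V^\star-\bar V^k).\tag{4}$$
So $\eta(Q^\star-\bar Q^k)$ obeys the same recursion as $\kappa^k$, with a nonnegative initial value. Hence $\kappa^k\le\eta(Q^\star-\bar Q^k)$. Including the first action, (4) at $k=K+1$ and Lemma B.1 give $\mathrm{KL}(p\|q)\le\eta\epsilon_0$.

By Lemma A.4(a), $\mathbb E_p\Theta\le2\epsilon_0/H+\eta\epsilon_0$. Finally, $1/K\le\epsilon_0/H$ because $D^\star\ge1$ and $\Lambda\le K$. ∎

### B.2 Proof of Theorem 3.1

Apply Lemma B.2 to every $n\le K$ and every point mass, and also to $n=K$ and each $\nu^{(h)}$. The total failure probability is at most $4HSAKe^{-\iota}\le\delta$. Work on the complementary event. Since $625H^2\iota\alpha\le b^2$, induction on $n$ shows that $\mathcal G_{K+1}$ holds. By Lemma B.3,
$$\nu^{(h)}(\Delta^{K+1})^2\le2500H^2\iota\alpha\bar\eta\epsilon_0\quad\text{for every }h.\tag{5}$$

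For a fresh trajectory, let $X=\sum_h\mathrm{KL}(\widehat\pi_h(\cdot|s_h)\|\bar\pi_h^{K+1}(\cdot|s_h))$. Apply Lemma A.2 to $\widehat\pi$ with $(m,v)=(\bar Q^{K+1},\bar V^{K+1})$. Together with Lemmas A.1(a) and B.1, this gives
$$\operatorname{SubOpt}(\widehat\pi)\le\epsilon_0+\eta^{-1}\mathbb E_{\widehat\pi}X.$$
Lemma A.1(a,b) gives $X\le H\eta^2b^2/2\le1/2$. Apply Lemma A.4(a) to $2X$, using the second claim of Lemma A.2:
$$2\mathbb E_{\widehat\pi}X\le4\mathbb E_{\pi^\star}X+\eta\operatorname{SubOpt}(\widehat\pi).$$
Hence $\operatorname{SubOpt}(\widehat\pi)\le2\epsilon_0+4\eta^{-1}\mathbb E_{\pi^\star}X$. By Lemma A.1(c) and (5),
$$\mathbb E_{\pi^\star}X\le10^4\eta^2\bar\eta H^3\iota\alpha\epsilon_0\le\eta\epsilon_0/10.$$
Thus $\operatorname{SubOpt}(\widehat\pi)\le3\epsilon_0$, and (3) completes the proof. ∎

## C Proofs for the Constant Step Size

Let $m^k=\mathbb EQ^k$, $v^k=\mathbb EV^k$ and $R^k=r+Pv^k-m^k$. For the analysis, extend the data by one independent trajectory.

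### C.1 Lemmas for Theorem 3.2

**Lemma C.1.** *We have $R^{K+1}\ge0$. For every policy $\pi$,*
$$J(\pi)-\rho v_1^{K+1}\le H^2D(\pi)/(\alpha K).$$

*Proof.* The update maps $\Phi_k$ are independent, identically distributed and monotone. Since $\Phi_1(0)\ge0$,
$$Q^{k+1}=\Phi_k\circ\dots\circ\Phi_1(0)\ge\Phi_k\circ\dots\circ\Phi_2(0).$$
The right side has the law of $Q^k$. Thus $m^k$ and $v^k$ are nondecreasing in $k$. Taking expectations in the update gives $m^{k+1}-m^k=\alpha dR^k$, so $R^k\ge0$ wherever $d>0$. Where $d=0$, we have $m^k=0$ and again $R^k\ge0$.

We may assume that $J(\pi)$ and $D(\pi)$ are finite. Since $F^\pi$ is affine, $F^\pi(m^k)=\mathbb EF^\pi(Q^k)\le v^k$. Lemma A.2 gives, for every $k\le K$,
$$J(\pi)-\rho v_1^{K+1}\le J(\pi)-\rho v_1^k\le\sum_xd^\pi(x)R^k(x).$$
Average over $k$ and use $\alpha d\sum_{k\le K}R^k=m^{K+1}\le H$. ∎

**Lemma C.2.** *The random variable $\zeta=\|Q^{K+1}-m^{K+1}\|_\infty$ satisfies $\|\zeta\|_{L^\iota}\le cH\sqrt{\alpha\iota}$.*

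*Proof.* Fix a pair $x_0$ and let $Z=Q^{K+1}(x_0)$. Let $g_K$ be the point mass at $x_0$, and set $g_{k-1}=g_kM(Q^k,\tau^k,\alpha)$. Each $g_k$ is nonnegative with mass at most one.

*Influence of one trajectory.* Resample $\tau^k$, and let $\xi_k'$ and $Z_k'$ be the new values of $\xi_k$ and $Z$. Iterating (1) gives $Z-Z_k'\le\alpha g_k(\xi_k-\xi_k')\le2\alpha H$. With $\sigma_k^2=\mathbb E_k\xi_k^2$, Jensen's inequality yields
$$V^+\le2\alpha^2\sum_kg_k(\xi_k^2+\sigma_k^2).\tag{6}$$

*Realized temporal differences.* Multiply (2) by $g_k$ and sum over $k$. The terms in $U$ telescope. Since $0\le U\le H^2$ and $\alpha\le1/2$, every dataset satisfies
$$\sum_kg_k\xi_k^2\le2H^2/\alpha.\tag{7}$$

*Conditional second moments.* The weights $g_k$ depend on later trajectories, so we compare $\sigma_k^2$ with $\xi_k^2$ on all intervals at once. Define
$$Y=\frac1{H^2}\max_{x,\ i\le j}\Big(\sum_{k=i}^j\big(\tfrac12\sigma_k^2-\xi_k^2\big)(x)\Big)_+.$$
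For $X\in[0,1]$ we have $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Applying this conditionally to $\xi_k(x)^2/H^2$ shows that $\mathbb Ee^Y\le1+HSAK^2\le e^\iota$. Since $Y^\iota\le(\iota/e)^\iota e^Y$, it follows that $\|Y\|_{L^\iota}\le\iota$.

For each $x$ and $t>0$, the set $\{k\in[K]:g_k(x)>t\}$ is a union of $n_x(t)$ maximal intervals. Counting their right endpoints gives
$$\sum_x\int_0^1n_x(t)\,dt=1+\sum_x\sum_{k=2}^K\big(g_{k-1}(x)-g_k(x)\big)_+\le H.$$
For the last inequality, fix the data. Then $g_K,g_{K-1},\dots$ are the marginals of a chain that enters a new pair at most $H-1$ times. Each positive part is at most the probability of entering $x$ at that step. Writing $g_k(x)=\int_0^1\mathbf 1\{g_k(x)>t\}\,dt$, we obtain
$$\sum_kg_k\big(\tfrac12\sigma_k^2-\xi_k^2\big)\le H^3Y.\tag{8}$$

Equations (6)–(8) give $V^+\le12\alpha H^2+4\alpha^2H^3Y$. Since $\alpha H\iota\le1$, we get $\|V^+\|_{L^{\iota/2}}\le16\alpha H^2$. Lemma A.4(c) gives $\|Z-\mathbb EZ\|_{L^\iota}\le cH\sqrt{\alpha\iota}$. Taking the maximum over $x_0$ costs a factor at most $(HSA)^{1/\iota}\le e$. ∎

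### C.2 Proof of Theorem 3.2

Drop the superscript $K+1$. Apply Lemma A.1(b) around $m$ and take expectations. The linear term vanishes, so $v-F(m)\le\mathbb E\omega(\zeta)$. The same lemma around $Q$ gives $F(m)-F^{\widehat\pi}(m)\le\omega(\zeta)$. Since $R\ge0$, Lemma A.2 yields
$$\rho v_1-J(\widehat\pi)\le H\big(\omega(\zeta)+\mathbb E\omega(\zeta)\big).$$
Because $\iota\ge2$, we have $\mathbb E\omega(\zeta)\le\omega(\|\zeta\|_{L^\iota})$. By Markov's inequality, $\zeta\le e\|\zeta\|_{L^\iota}$ with probability at least $1-e^{-\iota}\ge1-\delta$. Lemmas C.1 and C.2 now give the stated bound. The sample complexity follows by substituting $\alpha$. ∎

## D Proofs of the Lower Bounds

Take the constant in $\ell$ large, and put
$$I=\ell^8,\qquad m=\lfloor H/\ell^{11}\rfloor,\qquad p_0=\frac{80\epsilon}{HC(S-1)},\qquad \chi=H^2e^{-\ell},$$
$$\beta=\frac{H}{\ell^9p_0K},\qquad B=\frac{m\sqrt\beta}{32},\qquad \gamma=\ell^{12}\max\Big\{\frac1\eta,\frac\epsilon H\Big\}.$$
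The hypothesis on $K$ gives $K\le H^6SC/\epsilon^3$ and $H\sqrt\beta\ge\ell^{18.5}\gamma/10$. Hence
$$\ell\ge100(1+\log K),\qquad m\ge\ell^5,\qquad p_0\le\frac5H,\qquad 3\chi+\frac2\eta\le\gamma,\qquad B\ge\ell^7\gamma.\tag{9}$$

The *rate* of a pair $x$ is $d(x)$. Its *clock* on a set of episodes is the sum of the step sizes applied to it in those episodes. Under either indexing, its successive steps are nonincreasing, and the joint law of its visit times and steps depends only on its rate.

Each instance has an absorbing state $z$ with zero reward. We list at most three actions at each state and give them the lowest indices. All other actions are *exits*, which pay zero and lead to $z$. Where we specify no action, one exit counts as listed. The reference policy is uniform on the listed actions. The estimates of exits remain zero, so they do not affect $V^k$ even when $\eta=\infty$. Unused states are unreachable. Since $\pi^\star$ plays only listed actions, $C^\star\le C$ implies $D^\star\le3SC$.

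### D.1 Lemmas for Theorem 4.1

**Lemma D.1.** *If the expected total clock at rate $p_0$ is at most $H/100$, then the conclusion of Theorem 4.1 holds.*

*Proof.* Give each state $j\in[S-1]$ initial probability $Cp_0$, and give $z$ the rest, which is at least $1/2$. At $(1,j)$, the first action, *short*, pays $1$ and leads to $z$. The second, *long*, pays $0$ and stays at $j$. At later stages a single action stays at $j$. With $n=\lfloor H/2\rfloor$, it pays $0$ at stages $2,\dots,n+1$ and $1$ afterward. The behavior policy plays short and long with probability $1/C$ each and otherwise exits. Later it plays the listed action. All listed pairs at $j$ have rate $p_0$, so $C^\star\le C$.

The pairs following long are updated in the same episodes with the same steps $b_1,b_2,\dots$. Let $y_h^i$ be the estimate at stage $h$ after $i$ updates. For $2\le h\le n+1$ we have $y_h^i\le\sum_{t\le i}b_ty_{h+1}^{t-1}$. Unrolling gives $y_2^i\le H(\sum_tb_t)^n/n!$. By Markov's inequality, $\sum_tb_t\le H/25$ with probability at least $3/4$. In that case $y_2^i\le1$ for all $i$.

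For each of the two initial actions, let $W$ be one minus the product of $1-b$ over its steps $b$. The final estimate of short is $W_{\rm short}$. On the event above, that of long is at most $W_{\rm long}$. By symmetry, $W_{\rm short}\ge W_{\rm long}$ with probability at least $1/2$. Thus, with probability at least $1/4$, we have $\widehat\pi_1(\text{long}|j)\le1/2$, and then
$$V_1^\star(j)-V_1^{\widehat\pi}(j)\ge(H-n-1)/2-2\ge H/5.$$
So $\operatorname{SubOpt}(\widehat\pi)$ is at least $16\epsilon$ times the fraction of such states $j$. This fraction has mean at least $1/4$. It is therefore at least $1/8$ with probability at least $1/8$. ∎

**Lemma D.2.** *Suppose the expected total clock at rate $p_0$ exceeds $H/100$. Then $[K]$ can be split into $I$ consecutive epochs, each consisting of $m$ consecutive blocks, with the following properties. At some rate $p_f\in[1/K,p_0]$, with probability at least $1-e^{-\ell}$, the clock is at least $\ell$ in every block. Moreover, one of the following holds, with rates in $[1/K,p_f]$.*

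*(L) At some rate $p_c$, with probability at least $1/2$, the steps after the first epoch consist of two runs. The first has steps at least $\ell^{-6}$ and sum at least $\ell$. The second, possibly empty, has sum at most $1/512$.*

*(S) For each $\lambda\in\{\ell^{-1},\ell^{-4}\}$ there is a rate $p(\lambda)$ at which the following holds with probability at least $1-e^{-\ell}$. The clock in each of the last $\ell^6$ epochs is $\asymp\lambda$, and all steps before the last epoch are at least $\beta$.*

*Proof.* We use the Chernoff bound in this form: a sum of independent variables in $[0,b]$ with mean $\gtrsim\ell^{3/2}b$ is within a factor two of its mean, except with probability $e^{-3\ell}$. This allows union bounds over all blocks and epochs.

*Episode-indexed schedules.* Here $\Lambda=\sum_k\alpha_k>H/(100p_0)$. Since each step is at most one, we can choose blocks whose sums of $\alpha_k$ are all within a factor two of $\Lambda/(Im)$. Take $p_f=p_0$. Its mean clock in each block is at least $\ell^3/200$, which proves the first claim.

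Suppose the first step size in the last $\ell^6$ epochs exceeds $\ell^{-6}$. Take $p_c=\ell^{3/2}/\Lambda$. The clock in epochs $2,\dots,I-\ell^6$ has mean $\asymp\ell^{3/2}$, and its steps exceed $\ell^{-6}$. The remaining clock has mean at most $2\ell^{-1/2}$. The Chernoff and Markov inequalities give (L).

Otherwise take $p(\lambda)=\lambda I/\Lambda$. In each of the last $\ell^6$ epochs, the mean clock is $\asymp\lambda\ge\ell^{-4}$ and the steps are at most $\ell^{-6}$. The clock is therefore $\asymp\lambda$. Each step before the last epoch is at least the average of $\alpha_k$ over that epoch, which is at least $\Lambda/(2IK)\ge\beta$. This gives (S). In both cases the rates lie in $[1/\Lambda,\ell^7/\Lambda]\subseteq[1/K,p_f]$.

*Count-indexed schedules.* We have $p_0K>H/100$, so $N=\lceil p_0K\rceil\le2p_0K$. Choose blocks of equal length up to rounding. The partial sums of $\alpha_n$ are concave, so Jensen's inequality gives $\sum_{n\le N}\alpha_n>H/100$. By (9), some $n\le N$ has $n\alpha_n\ge H/\ell$.

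For $\ell^4\le u\le H/\ell$, let $n(u)$ be the least $n$ with $n\alpha_n\ge u$. Then $u\le n(u)\le N$, and $n(u)$ is nondecreasing in $u$. Consider the rate $n(u)/(4K)\in[1/K,p_0]$. On the Chernoff events, the visit count lies in $[n(u)/20,n(u)/2]$ throughout the second half of the data. All steps are then at least $\alpha_{n(u)}\ge u/n(u)$. By the minimality of $n(u)$, those in the second half are at most $20u/n(u)$.

Take $u=H/\ell$ to define $p_f$. Each block has $\asymp n(u)/(Im)\ge\ell^2$ visits, so its clock is $\gtrsim u/(Im)\ge\ell^2$.

If $n(\ell^4)\le\ell^{10}$, take $u=\ell^4$. All steps are at least $\ell^{-6}$, and the clock after the first epoch is $\gtrsim\ell^4$. This gives (L) with an empty second run.

Otherwise take $u=\lambda I$. Each epoch has $\asymp n(u)/I\ge\ell^2$ visits, so each of the last $\ell^6$ epochs has clock $\asymp\lambda$. All steps are at least $\alpha_{n(H/\ell)}\ge H/(\ell N)\ge\beta$. This gives (S). ∎

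**Lemma D.3.** *Consider a deterministic path of at most $m$ pairs with total reward $R$. Suppose each pair has clock at least $\ell$ in every block, and each pair after the first is the only listed action at its state. Suppose the estimated value of the state reached at the end is at least $v$ throughout epochs $i,\dots,j$. Then the estimate of the first pair is at least $R+v-\chi$ from the end of epoch $i$ to the end of epoch $j$. Likewise, an upper bound $v$ gives an upper bound $R+v+\chi$.*

*Proof.* An estimate is a convex combination of its value at the start of a block and its later targets. From the end of that block on, the weight of the starting value is at most $e^{-\ell}$. The estimate is then within $He^{-\ell}$ of the range of those targets. Apply this to the last pair with the first block of epoch $i$, to the preceding pair with the second block, and so on. The errors sum to at most $mHe^{-\ell}\le\chi$. ∎

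**Lemma D.4.** *Let $1\ge b_1\ge\dots\ge b_{n'}\ge0$ and $n\le n'$, with $\sum_{j\le n}b_j\ge1$ and $\sum_{j>n}b_j\le1/512$. For independent uniform signs $\varepsilon_j$, set $Z_0=0$ and $Z_j=(1-b_j)Z_{j-1}+b_j\varepsilon_j$. With probability at least $1/25$, we have $Z_j\ge\sqrt{b_n}/16$ for all $n\le j\le n'$.*

*Proof.* For $j\le n$ we have $b_j^2\ge\frac{b_n}2(1-(1-b_j)^2)$. Telescoping gives
$$\mathbb EZ_n^2=\sum_{j\le n}b_j^2\prod_{j<i\le n}(1-b_i)^2\ge\frac{b_n}2(1-e^{-2})\ge\frac{b_n}4.$$
Also $\mathbb EZ_n^4\le3(\mathbb EZ_n^2)^2$. The Paley–Zygmund inequality and symmetry give $Z_n\ge\sqrt{b_n}/4$ with probability at least $3/32$.

For $j\ge n$, let $\Pi_j=\prod_{n<i\le j}(1-b_i)\ge1/2$. Then $Z_j=\Pi_j(Z_n+\sum_{n<i\le j}b_i\varepsilon_i/\Pi_i)$. The sums are independent of $Z_n$ and have variance at most $b_n/128$. By Kolmogorov's inequality, they all have absolute value at most $\sqrt{b_n}/8$ with probability at least $1/2$. Finally, $3/64\ge1/25$. ∎

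### D.2 Proof of Theorem 4.1

By Lemma D.1, we may assume the conclusions of Lemma D.2. We use two further instances, which share the following parts.

- The initial law gives mass $1/2$ to a state $w$, mass $p_f$ to a state $g$, and the rest to $z$.
- At $(1,w)$, the action *safe* has rate $1/4$ and leads to a state $y$. A single action stays at $y$, also at rate $1/4$, and pays a prescribed total reward in equal parts.
- One action, *coin*, has rate $p_c$. It pays zero and leads to $g$ or $z$ with equal probability.
- At $g$, a single action of rate $p_f$ stays at $g$. It pays $1$ in the $m$ stages after the stage of the coin, and $0$ at other stages.

The behavior policy realizes these rates by sending surplus probability to exits. The true value of the coin is $m/2$. The estimate of safe never exceeds its true value.

Encode the outcomes of the coin as uniform signs, which are independent of its visit times. Suppose the pairs at $g$ have clock at least $\ell$ in every block. By Lemma D.3, after the first epoch each target of the coin is within $\chi$ of $\frac m2(1+\varepsilon_j)$. Start the recursion $Z$ of Lemma D.4 at any time from the end of the first epoch on, using the coin's steps and signs. Once the coin's clock since that time is at least $\ell$,
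$$\big|Q^k(\text{coin})-\tfrac m2(1+Z)\big|\le2\chi.\tag{10}$$

**Case 1: (L) holds, or (S) holds and $\gamma>1$.** Under (S), take $p_c=p(\ell^{-1})$. Place the coin at $(1,w)$, and give safe the total reward $m/2+\ell$. The optimal policy plays the coin with probability at most $e^{-\ell}\le1/K$. Its occupancy at $g$ is at most $2p_f$. Hence $C^\star\le4$.

Condition on the coin's visit times, apply Lemma D.4 and (10), and subtract the failure probabilities of the clocks at $g$. With probability at least $1/100$, the final estimate of the coin is at least
$$\frac m2+\min\Big\{\frac{m}{32\ell^3},\ \ell^7\Big\}-2\chi>\frac m2+\ell.$$
The first term of the minimum covers (L). The second covers (S), where $B\ge\ell^7\gamma>\ell^7$.

On this event, $\widehat\pi$ plays safe with probability at most $1/2$. Thus $V_1^{\widehat\pi}(w)\le m/2+\ell/2$, while $V_1^\star(w)\ge m/2+\ell-1$. So $\operatorname{SubOpt}(\widehat\pi)\ge\ell/5$, and both conclusions follow.

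**Case 2: (S) holds and $\gamma\le1$.**

*The instance.* Add a state $f$ with an action *forward* that stays at $f$. It pays $1$ at stages up to $m$, pays $1/2$ at stages $m+1,\dots,2m$, and pays $0$ afterward. Place the coin at $(m+1,f)$. For $h\le m+1$,
$$V_h^\star(f)=v_h:=m/2+m+1-h.$$
At $(h,w)$ with $2\le h\le m$, list three actions.

| Action | Reward | Next state | Rate |
|---|---|---|---|
| *go* | $1$ | $f$ | $p_f$ |
| *wait* | $1-\gamma$ | $w$ | $p(\ell^{-4})$ |
| *idle* | $0$ | $w$ | the remainder |

At $(1,w)$, safe replaces go and has total reward $v_1+\gamma$. From stage $m+1$ on, $w$ has only exits. Forward has rate $p_f$ from stage $3$ on, and $p_c=p(\ell^{-1})$.

These rates are feasible. The state $w$ keeps mass at least $1/4-mp_f$ through stage $m+1$, so idle has rate at least $1/5$. The state $f$ receives mass at least $p_f$ from stage $3$ on, and mass $2p_f\ge p_f+p_c$ at stage $m+1$. At $(1,w)$, the optimal policy avoids safe with probability at most $2e^{-\eta\gamma}\le1/K$. Every reachable listed pair has rate at least $1/K$, so $C^\star\le4$ as in Case 1.

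*The event.* Let $i=I-\ell^3$. Condition on visit times of the coin that satisfy (S). Its clock is at least $\ell$ in epochs $2,\dots,i-2$ and in epochs $i+1,\dots,I-1$. It is at most $1/512$ in epochs $i-1$ and $i$ together, and in epoch $I$. Apply Lemma D.4 from the end of epoch $1$. Apply it again, with reversed signs, from the end of epoch $i$. The two applications use disjoint signs, so both succeed with probability at least $1/625$.

Subtract the failure probabilities, in total $O(He^{-\ell})$, of the clock events for all pairs of rates $p_f$, $p_c$ and $p(\ell^{-4})$. By (10), with probability at least $1/700$ all these clock events hold and
$$Q^k(\text{coin})\ge\tfrac m2+B-2\chi\ \text{ in epochs }i-1,i,\qquad Q^k(\text{coin})\le\tfrac m2+2\chi\ \text{ in epoch }I.$$
Work on this event.

*The estimates of go.* The estimate of forward at $(m+1,f)$ is always at most $m/2$. After the first epoch it is at least $m/2-\chi$. At a state with $n$ listed actions, $V^k$ lies between the largest listed estimate and that estimate minus $(\log n)/\eta$. Apply Lemma D.3 to the path from go to $(m+1,f)$. Using (9) and $\log2+\log3<2$, we obtain, for $2\le h\le m$,
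$$V_h^k(w)\ge v_h-\gamma\ \text{ after epoch }2,\qquad V_h^k(w)\ge v_h+B-\gamma\ \text{ in epoch }i,\tag{11}$$
$$Q_h^{K+1}(w,\text{go})\le v_h+\gamma.\tag{12}$$
Bound (12) also holds for safe at $h=1$.

*The estimates of wait.* Let $h\le m-1$. By (11), the targets of wait are at least $v_h-2\gamma$ after epoch $2$, and at least $v_h-2\gamma+B$ in epoch $i$. Its clock after epoch $2$ is $\gtrsim\ell^2$, so its earlier estimate has final weight at most $e^{-\ell}$. Its clock in epoch $i$ is $\asymp\ell^{-4}$, and its clock in epochs $i,\dots,I$ is $O(1/\ell)$. The targets from epoch $i$ therefore have total final weight at least $\ell^{-5}$. By (9),
$$Q_h^{K+1}(w,\text{wait})\ge v_h-2\gamma+\ell^{-5}B-\chi\ge v_h+2\gamma.\tag{13}$$

*The loss.* By (12) and (13), at each stage $h\le m-1$ the policy $\widehat\pi$ plays go or safe at $w$ with probability at most $e^{-\eta\gamma}\le e^{-\ell}$. Every other action pays at most $1-\gamma$, and the KL penalty is nonnegative. Hence
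$$V_1^{\widehat\pi}(w)\le(m-1)(1-\gamma)+v_m+\chi=v_1-(m-1)\gamma+\chi.$$
On the other hand, $V_1^\star(w)\ge v_1+\gamma-2/\eta\ge v_1$. Thus $\operatorname{SubOpt}(\widehat\pi)\ge m\gamma/4\ge\ell\epsilon/8$ with probability at least $1/700$. Since $\ell>5600$, both conclusions follow. ∎

### D.3 Proof of Proposition 4.2

Use the instance of Case 1, now with $m=H-1$, $p_f=1/4$, $p_c=1/K$ and total reward $3m/4$ for safe. The optimal policy plays the coin with probability at most $e^{-\eta m/4}\le1/K$, so $C^\star\le4$. For convenience, let the behavior policy stay at $g$ after a successful coin. This only improves coverage, and all pairs at $g$ from stage $2$ on are then visited in the same episodes.

Let $u_h^n\ge0$ be the true value minus the estimate at $(h,g)$ after $n$ visits. These updates are deterministic and start from zero, so $u_h^n$ is nonincreasing in $n$. For this schedule, the weights of a given target in all later iterates sum to $1+1/H$ (Jin et al., 2018, Lemma 4.1). Hence
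$$\sum_{n\ge0}u_h^n\le H+(1+1/H)\sum_{n\ge0}u_{h+1}^n,$$
which gives $u_2^n\le eH^2/n$. Since $K\ge cH$, the Chernoff bound shows that, with probability at least $0.99$, $V_2^k(g)>3m/4$ for all $k>K/2$.

With probability at least $1/(4e)$, the coin is played exactly once, in an episode $k>K/2$, and leads to $g$. Both events hold with probability at least $1/20$. Because $\alpha_1=1$, the final estimate of the coin then exceeds that of safe. So $\widehat\pi$ plays safe with probability at most $1/2$, and $\operatorname{SubOpt}(\widehat\pi)\ge(m/8-1)/2\ge H/20$. ∎
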